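# The cost of making a black-box regression estimate monotone in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rearrangement makes any regression estimate monotone, using only its values on a grid. With $d$ covariates the grid is exponentially large. We ask how many evaluations of the estimate are needed for one prediction. The covariates are independent and identically distributed on $[0,1]$ with variance $v>0$, and the estimate takes values in $[0,1]$. The output has to be monotone whenever all first partial derivatives of the estimate are at least $-\theta$. Put $s^2=\theta^2vd$. Adding a linear trend and shrinking takes one evaluation, and it changes an estimate that was already monotone by at most $s^2/(1+4s^2)$ in mean square. We prove that, for large $d$, no procedure with $\exp(c\sqrt d)$ evaluations per prediction can lower this worst-case bound by more than half, even if it is randomized, adaptive and sees all derivatives. Among procedures with $\exp(o(\sqrt d))$ evaluations, the one-evaluation rule is asymptotically minimax, including the constant, if $s\to0$ or $s\to\infty$. For uniform covariates, $\exp(O(\sqrt d\log d))$ evaluations suffice for any fixed error. For fair binary covariates we determine the trade-off for budgets up to $\exp(cd)$, apart from constants and a factor $\log d$ in the logarithm of the budget.

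AMS Subject Classification: 62G08, 62C20, 68Q17

Keywords and Phrases: monotone rearrangement, order restricted inference, query complexity, minimax bound

## 1 Introduction

Many monotone regression estimates are defined by constrained optimization [see Brunk (1955), Mammen (1991) or Hall and Huang (2001)]. Dette, Neumeyer and Pilz (2006) showed that this can be avoided. They evaluate a preliminary estimate at $N$ points and return a smoothed quantile function of the values. The method is cheap, and it does not need to know how the preliminary estimate was produced. Dette and Scheder (2006) extended it to several covariates, and Chernozhukov, Fernández-Val and Galichon (2009) proved that rearrangement never increases the $L^p$-distance to a monotone target.

With $d$ covariates and $k$ grid points per axis these methods use $N=k^d$ evaluations. One may hope that a better method would inspect the estimate only where it matters for the prediction at hand. We show that such a method does not exist in the worst case. Suppose that the partial derivatives of the estimate $f$ are known to be at least $-\theta$, and let $\mu$ be the mean of a covariate. Then

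$$
f(x)+\theta\sum_{i=1}^d(x_i-\mu) \tag{1.1}
$$

is monotone. This repair is crude, because it damages $f$ even when $f$ needs no repair. We consider independent, identically distributed covariates and estimates with values in $[0,1]$. Our main result says that, for large $d$, a shrunken version of (1.1) is minimax within a factor two among all procedures with $\exp(c\sqrt d)$ evaluations. If nothing is known about the derivatives, then $\exp(o(\sqrt d))$ evaluations are asymptotically no better, in the worst case, than discarding the estimate and predicting $1/2$.

The closest earlier work concerns the local filters of Saks and Seshadhri (2010). Lower bounds exponential in $d$ were obtained there, by Bhattacharyya et al. (2012) and, for adaptive filters with additive error, by Awasthi et al. (2014). These bounds require a monotone input to be reproduced at every vertex of the discrete cube, including vertices that a random covariate almost never visits. They fail for an integrated loss, for which Lange, Rubinfeld and Vasilyan (2022) correct Boolean functions with $\exp(\tilde O(\sqrt d))$ evaluations. Gergatsouli, Lucier and Tzamos (2020) proved an exponential bound for an average criterion, under the additional constraint that the output at $x$ may not exceed $\max_{z\le x}f(z)$. Lower bounds for learning monotone functions [see Blum, Burch and Langford (1998) and Kunsch (2019)] do not apply either, since our procedures may evaluate $f$ at the point of prediction. We know of no earlier superpolynomial lower bound for integrated loss without such a constraint on the output.

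The idea of the proof is as follows. We construct two monotone functions $m_1\ge m_0$ that differ by a small step, and two typical points $x\le y$. Then we glue the functions into one slightly non-monotone function, which looks like $m_1$ to the procedure called at $x$ and like $m_0$ to the procedure called at $y$. The output for $m_1$ at $x$ therefore cannot exceed the output for $m_0$ at $y$. A procedure can thus respond to the step only if it adds a trend between $x$ and $y$. That two calls must consult a common point is also the principle behind the bounds of Bhattacharyya et al. (2012) and Awasthi et al. (2014). Our random functions are a counting version of those of Talagrand (1996), variants of which were used by Blum, Burch and Langford (1998) and Belovs and Blais (2016).

Section 2 defines the problem and describes two procedures. Section 3 contains the lower bounds. In Section 4 we show that they are nearly attained for binary covariates. All proofs are in the appendix.

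## 2 Monotonization by evaluation

Let the covariate $X=(X_1,\dots,X_d)$, $d\ge2$, have independent components with a common law $Q$ on $[0,1]$, with mean $\mu$ and variance $v>0$. The law $Q$ is fixed, and $\|\cdot\|$ denotes the norm of $L^2(Q^d)$. A function is *isotonic* if it is nondecreasing in each coordinate.

We condition on the data, so that the preliminary estimate is a fixed function. A *fit* is an infinitely differentiable function $f:[0,1]^d\to[0,1]$, and $\mathcal M$ is the set of isotonic fits. For $\theta\in(0,\infty]$ and $\eta\in(0,1]$ let $\mathcal F(\theta,\eta)$ be the set of fits such that

$$
\partial_if\ge-\theta\quad(i=1,\dots,d),\qquad \|f-m\|_\infty\le\eta\ \text{ for some } m\in\mathcal M. \tag{2.1}
$$

These conditions hold if $f$ estimates a regression function in $\mathcal M$ with uniform error $\eta$, and its partial derivatives with uniform error $\theta$. The first is void for $\theta=\infty$ and the second for $\eta=1$.

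**Definition 2.1.** A *procedure with $N$ evaluations* is a measurable rule $T$ that receives a point $x$ and a random seed. It selects at most $N$ points of $[0,1]^d$, each depending on the previous answers. At each point it is told the value and all partial derivatives of $f$. It then returns a number $Tf(x)$. The same seed is used for all $x$. The procedure is *valid* on $\mathcal F(\theta,\eta)$ if

$$
P\big(Tf(x)>Tf(y)\big)\le 1/d \tag{2.2}
$$

for all $f\in\mathcal F(\theta,\eta)$ and all $x\le y$ in the support of $Q^d$.

The procedure may depend on $Q$, $\theta$ and $\eta$, and its computing time is unrestricted. Preprocessing is allowed, provided that its evaluations are counted in $N$. Condition (2.2) is weaker than monotonicity of $Tf$, which strengthens the lower bounds. The procedures constructed below return, for every fit in the class and every seed, a function that is isotonic on the support of $Q^d$.

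The least one can ask is that a perfect estimate is not spoiled. We therefore define the *minimax distortion*

$$
R_d(N,\theta,\eta)=\inf_T\ \sup_{m\in\mathcal M}E\|Tm-m\|^2, \tag{2.3}
$$

where the infimum is over procedures with $N$ evaluations that are valid on $\mathcal F(\theta,\eta)$. We write $R_d(N,\theta)=R_d(N,\theta,1)$ and

$$
s=\theta\sqrt{vd},\qquad r(s)=\frac{s^2}{1+4s^2},\qquad r(\infty)=\frac14 .
$$

The first procedure is a shrunken version of (1.1), namely

$$
T_1f(x)=\frac12+\frac{1}{1+4s^2}\Big(f(x)-\frac12+\theta\sum_{i=1}^d(x_i-\mu)\Big), \tag{2.4}
$$

with $T_1f=1/2$ if $\theta=\infty$.

**Lemma 2.2.** *The function $T_1f$ is isotonic for every $f\in\mathcal F(\theta,1)$, and $\|T_1m-m\|^2\le r(s)$ for every $m\in\mathcal M$.*

The second procedure is a rearrangement. Let $Q$ be uniform and divide the cube into $k^d$ equal cells. Consider the span of the functions that are constant on the cells and depend on at most $D$ coordinates, and let $(e_j)$ be an orthonormal basis of it. With independent uniform points $U_1,\dots,U_N$ put

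$$
\hat f=\sum_j\Big(\frac1N\sum_{l=1}^Nf(U_l)e_j(U_l)\Big)e_j . \tag{2.5}
$$

Let $T_2f$ be obtained by sorting the array of values of $\hat f$ along each axis in turn. The next lemma combines the low-degree approximation of Bshouty and Tamon (1996) [see also Kunsch (2019)] with the rearrangement inequality, and we claim no novelty for its ingredients.

**Lemma 2.3.** *Let $Q$ be uniform and $\varepsilon\in(0,1)$. There are $k$, $D$ and $N$ with $\log N\le C\varepsilon^{-1}\sqrt d\log(d/\varepsilon)$, where $C$ is an absolute constant, such that $T=T_2$ always returns an isotonic function and*

$$
E\|Tf-m\|^2\le\|f-m\|^2+\varepsilon\qquad\text{for all fits } f \text{ and all } m\in\mathcal M. \tag{2.6}
$$

This bounds the number of evaluations of $f$ only. The sorting step still handles $k^d$ numbers.

## 3 Main results – lower bounds

Throughout this section $c$, $C$ and $d_0$ are positive constants that depend only on $Q$, unless stated otherwise. They may differ between statements. Some are obtained by compactness and are not explicit.

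### 3.1 Budgets up to $\exp(c\sqrt d)$

**Theorem 3.1.** *(a) If $d\ge d_0$ and $1\le N\le\exp(c\sqrt d)$, then for every $\theta\in(0,\infty]$*

$$
\frac12\,r(s)\le R_d(N,\theta)\le r(s). \tag{3.1}
$$

*(b) Along any sequence with $d\to\infty$, $\log N=o(\sqrt d)$ and either $s\to0$ or $s\to\infty$,*

$$
R_d(N,\theta)/r(s)\to1. \tag{3.2}
$$

For uniform covariates and $\theta=o(d^{-1/2})$, part (b) gives $R_d(N,\theta)\sim\theta^2d/12$, which is the variance of the trend in (1.1). For $\theta\sqrt d\to\infty$ the limit $1/4$ is the distortion of the constant $1/2$. Exact rearrangement, by comparison, has distortion zero. We can now say how many evaluations its guarantee costs.

**Corollary 3.2.** *Let $Q$ be uniform and $\varepsilon\in(0,1/4)$. Let $N^*$ be the least number of evaluations of a procedure that is valid for all fits and satisfies (2.6). Then, with constants depending on $\varepsilon$,*

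$$
c\sqrt d\le\log N^*\le C\sqrt d\log d\qquad(d\ge d_0).
$$

A guarantee that the preliminary estimate is uniformly accurate does not remove the difficulty.

**Theorem 3.3.** *If $d\ge d_0$ and $1\le N\le\exp(c\sqrt d)$, then for every $\eta\in(0,1]$*

$$
R_d(N,\infty,\eta)\ge c\,\min\Big\{1,\frac{\eta^2d}{\log^2(Nd)}\Big\}. \tag{3.3}
$$

With polynomially many evaluations, a procedure designed for uniform error $\eta$ thus has a worst-case root mean squared error of order at least $\min\{1,\eta\sqrt d/\log d\}$.

### 3.2 Larger budgets

Beyond the threshold, the distortion cannot decrease faster than a Gaussian tail in $\log N/\sqrt d$.

**Theorem 3.4.** *If $d\ge d_0$ and $1\le N\le\exp(cd)$, then for every $\theta\in(0,\infty]$*

$$
R_d(N,\theta)\ge c\,r(s)\exp\Big(-C\,\frac{\log^2N}{d}\Big). \tag{3.4}
$$

All these results are worst-case statements about procedures that treat the fit as a black box. They do not cover methods that use its formula or assume a special structure such as additivity. Nor do they cover methods that remember earlier predictions and enforce the order only among those.

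## 4 Binary covariates

For binary covariates, Theorems 3.3 and 3.4 are nearly sharp for all values of $\theta$ and $\eta$. In part (a) we restrict the correction to the middle layers of the cube, as Lange, Rubinfeld and Vasilyan (2022) do.

**Theorem 4.1.** *Let $Q$ be uniform on $\{0,1\}$ and let $k$ be an integer.*

*(a) If $0\le k\le d/2$ and $N\ge(d+1)^{2k}$, then $R_d(N,\theta)\le50\,r(s)\exp(-k^2/d)$.*

*(b) If $k\ge1$ and $N\ge(d+1)^{k-1}$, then $R_d(N,\infty,\eta)\le\eta^2d/k^2$.*

Apart from constants, these bounds differ from (3.4) and (3.3) by a factor $\log d$ in $\log N$. We do not know whether this factor is needed. For continuous covariates and $s\to0$, we also do not know in general the budget at which the linear trend can first be beaten.

## 5 Appendix: proofs

**Proof of Lemma 2.2.** The case $\theta=\infty$ is trivial, and otherwise monotonicity follows from (2.1). With $b=1/(1+4s^2)$ we have

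$$
T_1m-m=-(1-b)\big(m-\tfrac12\big)+b\,\theta\sum_i(x_i-\mu).
$$

Since $m$ is isotonic, $\operatorname{Cov}(m(X),X_i)\ge0$, so the cross term in the squared norm is not positive. Hence $\|T_1m-m\|^2\le(1-b)^2/4+b^2s^2=r(s)$. □

**Proof of Lemma 2.3.** By Proposition 2 of Chernozhukov, Fernández-Val and Galichon (2009), successive rearrangement of a bounded function along all axes gives an isotonic function and does not increase the $L^2$-distance to any bounded isotonic function. It therefore suffices to bound $E\|\hat f-m\|^2$.

Let $P$ be the projection onto the span of the $e_j$, whose dimension is at most $(dk)^D$. Each coefficient in (2.5) is unbiased with variance at most $1/N$. Hence

$$
E\|\hat f-m\|^2\le(dk)^D/N+\|f-m\|^2+\|m-Pm\|^2 .
$$

The projection $P$ is the product of two commuting projections. The first, $P_1$, averages over cells. The second, $P_2$, keeps the components $m_A$ with $|A|\le D$ in the Hoeffding decomposition. Thus $\|m-Pm\|^2\le\|m-P_1m\|^2+\|m-P_2m\|^2$.

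The cells form at most $dk^{d-1}$ diagonal chains, and along each chain the oscillations of $m$ add up to at most one. Hence $\|m-P_1m\|^2\le d/k$. For a nondecreasing $g:[0,1]\to[0,1]$ and independent uniform $U,U'$,

$$
\operatorname{Var}g(U)\le\tfrac12E|g(U)-g(U')|=E[g(U)(2U-1)].
$$

Applying this to each coordinate gives

$$
D\|m-P_2m\|^2\le\sum_A|A|\,\|m_A\|^2\le E\Big[\big(m(X)-\tfrac12\big)\sum_i(2X_i-1)\Big]\le\sqrt{d/12}.
$$

Now take $D=\lceil\sqrt d/\varepsilon\rceil$, $k=\lceil3d/\varepsilon\rceil$ and $N=\lceil3(dk)^D/\varepsilon\rceil$. □

For the lower bounds we assume that $T$ takes values in $[0,1]$, since truncation preserves validity and does not increase the distortion. We write $\bar z=d^{-1}\sum_iz_i$, and $|z|_1$, $|z|_2$ for the usual vector norms. Fix $\beta\in(0,1/8]$ and put $\alpha=(\beta v/18)^2$, so that $\alpha<v^2<\mu$. The construction has the further parameters $t\in\mathbb N$, $w\in[1,\alpha d/4]$, $\nu>0$, $\xi>0$ and a nondecreasing function $\psi:\mathbb N_0\to[0,1]$.

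*A random isotonic fit.* A *term* is a sequence of $t$ pairs $(i_j,u_j)\in\{1,\dots,d\}\times[0,1]$. It is *active* at $z\in\mathbb R^d$ if $u_j\le z_{i_j}$ for all $j$. For a finite collection $\pi$ of terms let $K_\pi(z)$ be the number of terms active at $z$.

Let $\rho$ be a smooth probability density supported in $[0,1]^d$. Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,\mu+\alpha]$ and $H=1$ on $[\mu+2\alpha,\infty)$. Define

$$
m_\pi(z)=H(\bar z)+(1-H(\bar z))\int\psi\big(K_\pi(z-\xi u)\big)\rho(u)\,du . \tag{A.1}
$$

This function is smooth, and $1-m_\pi$ is a product of two nonincreasing functions with values in $[0,1]$. Hence $m_\pi\in\mathcal M$. Put $G(\pi,x)=Tm_\pi(x)$, always with the same seed.

Let $\Pi$ be a Poisson process of terms whose intensity is $\nu\mu^{-t}$ times the uniform law. For $z\in[0,1]^d$, the count $K_\Pi(z)$ is Poisson with mean

$$
\lambda(z)=\nu(\bar z/\mu)^t .
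$$

*A random pair of points.* Put $p=w/(vd)\le1/2$ and let $X,X'$ be independent with law $Q^d$. Independently for each $i$, set $X_i^+=X_i'$ with probability $p(X_i'-X_i)_+$, and $X_i^+=X_i$ otherwise. Then $X\le X^+$. The density of $X_i^+$ with respect to $Q$ is

$$
1+pE(y-X_1)_+-pE(X_1-y)_+=1+p(y-\mu),
$$

so $X^+$ has density

$$
\Lambda(x)=\prod_{i=1}^d\big(1+p(x_i-\mu)\big) \tag{A.2}
$$

with respect to $Q^d$. The length $|X^+-X|_1$ is a sum of independent variables in $[0,1]$, with mean $w$ and variance at most $w$.

Let $S=\{i:X_i^+>X_i\}$. Given $X$, the events $\{i\in S\}$ are independent with probabilities at most $p$. Given $X^+$, they are independent with probabilities at most $p/(1-p)\le2p$.

*A planted term.* Given $(X,X^+)$, let $\tau$ be uniformly distributed on the terms active at $X$ (and arbitrary if $\bar X=0$). The seed, $\Pi$ and $(X,X^+,\tau)$ are independent. Adding a point to a Poisson process size-biases it. More precisely, by the Mecke formula [Last and Penrose (2017), Theorem 4.1],

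$$
E\,F(\Pi+\tau,X)=E\Big[F(\Pi,X)\frac{K_\Pi(X)}{\lambda(X)}\Big] \tag{A.3}
$$

for measurable $F\ge0$ that vanish when $\bar x=0$. The function $F$ may also depend on the seed.

**Lemma A.1.** *There is a constant $c_0\in(0,\alpha/4]$, depending only on $\beta$ and $Q$, with the following property. Suppose that $w\le c_0d$ and*

$$
\psi(j+1)-\psi(j)\le\min\{(1-5\beta)\theta w,\ \eta\}\qquad\text{for all } j. \tag{A.4}
$$

*Then every procedure with $N$ evaluations that is valid on $\mathcal F(\theta,\eta)$ satisfies*

$$
P\big(G(\Pi+\tau,X)>G(\Pi,X^+)\big)\le\frac1d+6Ne^{-c_0\min(w,t)} .
$$

**Proof of Lemma A.1.** Write $m_0=m_\Pi$ and $m_1=m_{\Pi+\tau}$. Choose smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ such that

- $\chi_1=0$ on $(-\infty,\beta]$, $\chi_1=1$ on $[1-2\beta,\infty)$ and $0\le\chi_1'\le1/(1-4\beta)$;
- $\chi_2=1$ on $(-\infty,8\alpha]$ and $\chi_2=0$ on $[9\alpha,\infty)$.

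Define

$$
\chi(z)=\chi_1\Big(\frac1w\sum_{i\in S}(z_i-X_i)\Big)\,\chi_2\Big(\frac{|z-X|_2^2}{d}\Big),\qquad f=(1-\chi)m_1+\chi m_0 .
$$

If $c_0$ is small enough, then

$$
|\partial_i\chi|\le\frac1{(1-4\beta)w}+\frac{2\|\chi_2'\|_\infty}{d}\le\frac1{(1-5\beta)w}.
$$

The difference $m_1-m_0$ is nonnegative and bounded by the right side of (A.4). Since $m_0$ and $m_1$ are isotonic, $\partial_if\ge-(m_1-m_0)|\partial_i\chi|\ge-\theta$. Also $\|f-m_0\|_\infty\le\eta$. Thus $f\in\mathcal F(\theta,\eta)$. The triple $(f,X,X^+)$ is independent of the seed, so

$$
P\big(Tf(X)>Tf(X^+)\big)\le1/d. \tag{A.5}
$$

We show that, with high probability, $f=m_1$ near every point evaluated in the computation of $Tm_1(X)$, and $f=m_0$ near every point evaluated in the computation of $Tm_0(X^+)$. By induction over the evaluations, this gives $Tf(X)=Tm_1(X)$ and $Tf(X^+)=Tm_0(X^+)$.

We use the following Chernoff bound. A sum $\Sigma$ of independent variables in $[0,1]$ with $E\Sigma\le\beta w/6$ satisfies

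$$
P(\Sigma\ge\beta w)\le(e/6)^{\beta w}\le2^{-\beta w}. \tag{A.6}
$$

Let $\mathcal E$ be the event that $\bar X\ge\mu-\alpha$ and $(1-\beta)w\le|X^+-X|_1\le(1+\beta)w$. The inequalities of Hoeffding and Chernoff give $P(\mathcal E^c)\le e^{-2\alpha^2d}+2e^{-\beta^2w/3}$.

*The call at $X$.* Condition on the seed, $\Pi$, $\tau$ and $X$. This fixes all points evaluated for $Tm_1(X)$. Let $z$ be one of them. If $|z-X|_2^2>9\alpha d$, then $\chi=0$ near $z$. Otherwise $|z-X|_1\le3\sqrt\alpha\,d$, and $\sum_{i\in S}|z_i-X_i|$ has conditional mean at most $3\sqrt\alpha\,pd=\beta w/6$. By (A.6), this sum is less than $\beta w$ except with probability $2^{-\beta w}$, and then again $\chi=0$ near $z$.

*The call at $X^+$.* Condition on the seed, $\Pi$ and $X^+$. This fixes all points evaluated for $Tm_0(X^+)$. For such a point $z$ there are three cases.

(i) If $\bar z>\mu+2\alpha$, then $m_0=m_1=f=1$ near $z$.

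(ii) If $|z-X^+|_1\le6\alpha d$, then $\sum_{i\in S}|z_i-X_i^+|$ has conditional mean at most $12\alpha pd\le\beta w/6$. It is therefore less than $\beta w$ except with probability $2^{-\beta w}$. In that case we have, on $\mathcal E$,

$$
\sum_{i\in S}(z_i-X_i)>(1-2\beta)w,\qquad |z-X|_2^2\le|z-X|_1\le6\alpha d+2w<8\alpha d .
$$

Hence $\chi=1$ near $z$.

(iii) In the remaining case we have, on $\mathcal E$,

$$
\sum_i(X_i^+-z_i)_+=\tfrac12\big(|z-X^+|_1+d(\bar X^+-\bar z)\big)\ge\tfrac32\alpha d .
$$

Therefore $\sum_i(X_i-z_i)_+\ge\frac32\alpha d-2w\ge\alpha d$. Condition on $X$ as well. The $t$ pairs of $\tau$ are independent and uniform on $\{(i,u):u\le X_i\}$, so each satisfies $u>z_i$ with probability at least $\alpha$. Except with probability $e^{-\alpha t}$, the term $\tau$ is thus inactive in a neighbourhood of $z$ and at all points below that neighbourhood. By (A.1), $m_1=m_0=f$ near $z$.

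Summing over the evaluated points and using (A.5), we bound the probability in the lemma by

$$
1/d+P(\mathcal E^c)+N\big(2\cdot2^{-\beta w}+e^{-\alpha t}\big).
$$

This proves the assertion for small enough $c_0$. □

The next lemma converts this ordering into a bound on the distortion. Let $\zeta$ be standard normal.

**Lemma A.2.** *Fix $a,\kappa>0$. Along any sequence with $d\to\infty$, $\log(Nd)=o(\eta\sqrt d)$ and $\liminf s>a\kappa$,*

$$
\liminf R_d(N,\theta,\eta)\ge\frac{\kappa^2}{1+\kappa^2}\,E\min\Big\{a^2\zeta^2,\frac14\Big\}. \tag{A.7}
$$

**Proof of Lemma A.2.** Choose $\beta$ with $a\kappa<(1-5\beta)\liminf s$, and integers $t,w$ with

$$
\log(Nd)=o(t),\qquad t=o(w),\qquad w=o(\eta\sqrt d).
$$

Let $\Psi$ be a mollification of $z\mapsto\min\{1,(\frac12+az)_+\}$, so that $0\le\Psi\le1$ and $0\le\Psi'\le a$. Put

$$
\delta=\frac{w}{\sqrt{vd}},\qquad \nu=(\kappa\delta)^{-2},\qquad \xi=d^{-1/2},\qquad \psi(j)=\Psi\Big(\frac{j-\nu}{\sqrt\nu}\Big).
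$$

Then $\delta\to0$ and $t/\sqrt d=o(\delta)$. The increments of $\psi$ are at most $a\kappa\delta$, so (A.4) holds eventually. For any sequence of valid procedures, Lemma A.1 gives

$$
P\big(G(\Pi+\tau,X)>G(\Pi,X^+)\big)=O(1/d)=o(\delta). \tag{A.8}
$$

*Step 1: a normal limit.* Define

$$
Z(x)=\frac{K_\Pi(x)-\nu}{\sqrt\nu},\qquad L(x)=\frac{1}{\sqrt{vd}}\sum_i(x_i-\mu),
$$

and abbreviate $Z=Z(X)$, $L=L(X)$, $G=G(\Pi,X)$. Uniformly for bounded $L$,

$$
\lambda(X)/\nu=1+O(t/\sqrt d)=1+o(\delta), \tag{A.9}
$$

that is, $\lambda(X)=\nu+o(\sqrt\nu)$. The central limit theorem for $L$, and for the Poisson count given $X$, shows that $(Z,L)$ converges in law to $\mathcal N(0,I_2)$.

For bounded $L$ and large $d$ we also have $H(\bar X)=0$. The expected number of terms that are active at $X$ but not at $X-\xi(1,\dots,1)$ is at most $\lambda(X)t\xi/\bar X$. Hence $E[\,|m_\Pi(X)-\Psi(Z)|\mid X]=O(\sqrt\nu\,t\xi)=O(t/w)$. Since $L$ is tight, it follows that

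$$
\sup_{m\in\mathcal M}E\|Tm-m\|^2\ge E\big(G-m_\Pi(X)\big)^2=E\big(G-\Psi(Z)\big)^2+o(1). \tag{A.10}
$$

*Step 2: a differential inequality.* Let $\phi\ge0$ be smooth with compact support in $\mathbb R^2$, with partial derivatives $\phi_Z$ and $\phi_L$. By (A.8),

$$
E[\phi(Z,L)\,G(\Pi,X^+)]-E[\phi(Z,L)\,G(\Pi+\tau,X)]\ge-o(\delta). \tag{A.11}
$$

Adding $\tau$ raises $Z$ by $\kappa\delta$. By (A.9), $K_\Pi(X)/\lambda(X)=1+\kappa\delta Z+o(\delta)$ uniformly for bounded $(Z,L)$. Formula (A.3) therefore shows that the second expectation in (A.11) equals

$$
E\Big[\phi(Z-\kappa\delta,L)\,G\,\frac{K_\Pi(X)}{\lambda(X)}\Big]=E[G\phi]+\kappa\delta\,E[G(Z\phi-\phi_Z)]+o(\delta). \tag{A.12}
$$

In the first expectation we make two replacements. We begin by replacing $Z$ with $Z(X^+)$. Only bounded $L$ contributes, and $P(|X^+-X|_1>2w)\le e^{-w/3}=o(\delta)$. For bounded $L$ and $|X^+-X|_1\le2w$, the nonnegative difference $Z(X^+)-Z$ has conditional mean

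$$
\frac{\lambda(X^+)-\lambda(X)}{\sqrt\nu}=O\Big(\frac{\sqrt\nu\,tw}{d}\Big)=O\Big(\frac t{\sqrt d}\Big)=o(\delta).
$$

Next we replace $L$ with $L(X^+)-\delta$, using $E|L(X^+)-\delta-L|\le\sqrt{w/(vd)}=o(\delta)$. As $\phi$ is Lipschitz, both replacements cost $o(\delta)$. The density (A.2) satisfies

$$
E\big(\Lambda(X)-1-\delta L\big)^2=(1+\delta^2/d)^d-1-\delta^2=O(\delta^4).
$$

Hence the first expectation in (A.11) equals

$$
E[\phi(Z,L-\delta)\,G\,\Lambda(X)]+o(\delta)=E[G\phi]+\delta\,E[G(L\phi-\phi_L)]+o(\delta). \tag{A.13}
$$

Introduce the rotated coordinates

$$
W=\frac{Z+\kappa L}{\sqrt{1+\kappa^2}},\qquad V=\frac{L-\kappa Z}{\sqrt{1+\kappa^2}} .
$$

Combining (A.11)–(A.13) and dividing by $\delta\sqrt{1+\kappa^2}$ yields

$$
\liminf E\big[G\,(V\phi-\partial_V\phi)\big]\ge0 . \tag{A.14}
$$

*Step 3: choice of $\phi$.* Regard $\Psi(Z)$ as a function of $(W,V)$. It is nonincreasing in $V$, since $Z=(W-\kappa V)/\sqrt{1+\kappa^2}$. Let $\bar\Psi(W)$ be its average over a standard normal $V$, and put $h=\bar\Psi(W)-\Psi(Z)$. For each $W$, the function $h$ is nondecreasing in $V$, has normal mean zero and satisfies $|h|\le1$. Consequently

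$$
\phi_0(W,V)=e^{V^2/2}\int_V^\infty h(W,u)e^{-u^2/2}\,du
$$

satisfies $0\le\phi_0\le\sqrt{\pi/2}$. It is smooth and solves the equation $V\phi_0-\partial_V\phi_0=h$ of Stein (1986).

Let $\gamma$ be a smooth, compactly supported function with values in $[0,1]$ that equals one on the unit disc, and put $\gamma_M=\gamma(\cdot/M)$. For $\phi=\phi_0\gamma_M$ we have $V\phi-\partial_V\phi=h\gamma_M+O(1/M)$. Letting $M\to\infty$ in (A.14) and using tightness of $(W,V)$, we obtain $\liminf E[Gh]\ge0$.

Let $E_0$ denote expectation under the normal limit. Then $E_0[\Psi h]=-E_0h^2$, and $\Psi$ and $h$ are bounded and continuous. The inequality $(G-\Psi)^2\ge2(G-\Psi)h-h^2$ now gives

$$
\liminf E\big(G-\Psi(Z)\big)^2\ge E_0h^2=\operatorname{Var}\Psi(\zeta)-\operatorname{Var}\bar\Psi(\zeta).
$$

In the limit, $Z$ and $W$ have correlation $(1+\kappa^2)^{-1/2}$. Passing from $\Psi$ to $\bar\Psi$ multiplies the $j$th Hermite coefficient by the $j$th power of this correlation. Hence $\operatorname{Var}\bar\Psi(\zeta)\le\operatorname{Var}\Psi(\zeta)/(1+\kappa^2)$. Finally, $\operatorname{Var}\Psi(\zeta)$ tends to $E\min\{a^2\zeta^2,1/4\}$ as the mollification is removed. Together with (A.10) this proves (A.7). □

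If $T$ is valid on $\mathcal F(b\theta,b\eta)$ for some $b\in(0,1]$, then $f\mapsto b^{-1}T(bf)$ is valid on $\mathcal F(\theta,\eta)$. Therefore

$$
R_d(N,b\theta,b\eta)\ge b^2R_d(N,\theta,\eta). \tag{A.15}
$$

Moreover, $R_d$ is nondecreasing in $\theta$ and $\eta$.

**Proof of Theorem 3.1.** The upper bound is Lemma 2.2. Consider a sequence with $d\to\infty$ and $\log N=o(\sqrt d)$, and apply Lemma A.2 with $\eta=1$.

If $s\to\infty$, all $a$ and $\kappa$ are admissible. Letting both tend to infinity gives $\liminf R_d\ge1/4$.

If $s\to0$, fix $a,s_0>0$. Apply (A.15) with $b=s/s_0$, and then Lemma A.2 with $\kappa\uparrow s_0/a$. This gives

$$
\liminf\frac{R_d(N,\theta)}{s^2}\ge\frac{E\min\{a^2\zeta^2,1/4\}}{a^2+s_0^2}.
$$

The right side tends to one as first $s_0\to0$ and then $a\to0$. This proves (b).

If $s\to s_0\in(0,\infty)$, take $a=1/2$ and $\kappa\uparrow2s_0$. Then

$$
\liminf\frac{R_d(N,\theta)}{r(s)}\ge E\min\{\zeta^2,1\}=1-\sqrt{\frac{2}{\pi e}}>0.51 .
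$$

If (a) were false, there would be a sequence with $d\to\infty$, $\log N=o(\sqrt d)$ and $R_d/r(s)<1/2$. Along a subsequence, $s$ converges in $[0,\infty]$, which contradicts one of the three cases. □

**Proof of Corollary 3.2.** The upper bound is Lemma 2.3. Taking $f=m$ in (2.6) shows that $R_d(N^*,\infty)\le\varepsilon<1/4$. By Theorem 3.1(b), no subsequence can satisfy $\log N^*=o(\sqrt d)$. □

**Proof of Theorem 3.3.** There is a constant $A$ such that $R_d(N,\infty,\eta_0)\ge1/8$ whenever $\eta_0=A\log(Nd)/\sqrt d$ is at most one. Otherwise there would be counterexamples with $A\to\infty$. These satisfy $d\to\infty$ and $\log(Nd)=o(\eta_0\sqrt d)$, so Lemma A.2 would give $\liminf R_d\ge1/4$, a contradiction.

For $c\le1/(2A)$ and large $d$, the condition $N\le\exp(c\sqrt d)$ implies $\eta_0\le1$. The assertion follows from monotonicity if $\eta\ge\eta_0$, and from (A.15) with $b=\eta/\eta_0$ otherwise. □

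**Proof of Theorem 3.4.** Take $\beta=1/8$, $\xi=d^{-2}$ and

$$
t=w=\Big\lceil\frac2{c_0}\max\{\log N,\sqrt d\}\Big\rceil .
$$

Then $w\le c_0d$ if $c$ is small and $d$ is large. Let $\psi(j)=b\,I\{j\ge1\}$ with $b=\min\{1,3\theta w/8\}$. Condition (A.4) holds, and $b^2\ge r(s)$ because $w\ge2\sqrt d$ and $v\le1/4$. Put

$$
B=\{z\in[0,1]^d:\ \mu-w/d\le\bar z\le\mu+3w/d\},
$$

and define $\nu$ by $\nu(1+3w/(\mu d))^t=1/10$. For $z\in B$ we have $H(\bar z)=0$, $\lambda(z)\le1/10$ and

$$
\frac1{\lambda(z)}\le10\exp\Big(\frac{8w^2}{\mu d}\Big),\qquad \Lambda(z)\le\exp\Big(\frac{3w^2}{vd}\Big). \tag{A.16}
$$

Consider the following four conditions.

1. $X$ and $X^+$ lie in $B$. By Chebyshev's inequality this fails with probability at most $1/16+1/w$.
2. $K_\Pi(X^+)=0$. Given the first condition, this fails with probability at most $1/10$.
3. $\tau$ is active at $X-\xi(1,\dots,1)$. Given the first condition, this fails with probability at most $2t\xi/\mu=o(1)$.
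4. $G(\Pi+\tau,X)\le G(\Pi,X^+)$. By Lemma A.1 this fails with probability $o(1)$.

For large $d$, all four hold with probability at least $1/2$. They imply $K_{\Pi+\tau}(X)=1$, $m_{\Pi+\tau}(X)=b$ and $m_\Pi(X^+)=0$, so one of the two outputs has an error of at least $b/2$. Hence one of the events

$$
\{X\in B,\ K_{\Pi+\tau}(X)=1,\ |G(\Pi+\tau,X)-m_{\Pi+\tau}(X)|\ge b/2\},
$$

$$
\{X^+\in B,\ |G(\Pi,X^+)-m_\Pi(X^+)|\ge b/2\}
$$

has probability at least $1/4$. We change the measure by (A.3) in the first case and by (A.2) in the second. By (A.16),

$$
P\big(|G(\Pi,X)-m_\Pi(X)|\ge b/2\big)\ge\tfrac1{40}\exp(-Cw^2/d).
$$

The distortion is at least $b^2/4$ times this probability, and $w^2/d\le C(1+\log^2N/d)$. □

**Proof of Theorem 4.1.** All points in this proof lie in $\{0,1\}^d$, and $|x|=\sum_ix_i$. For any $x$, at most $(d+1)^j$ points $z\le x$ satisfy $|x|-|z|\le j$.

(a) Put $l=\lceil d/2\rceil-k$ and $B=\{x:l\le|x|\le l+2k\}$. For $x\in B$ let

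$$
Tf(x)=\max\{f(z):z\le x,\ z\in B\}.
$$

For $x\notin B$ let $Tf(x)$ be $f(x)+\theta(|x|-l)$, truncated to $[0,1]$. This takes at most $(d+1)^{2k}$ evaluations.

The function $Tf$ is isotonic on $B$ and on its complement. If $z\in B$ and $y\ge z$ lies above $B$, then $f(z)\le f(y)+\theta(|y|-l)$. If $x$ lies below $B$ and $x\le y\in B$, choose $z$ between them with $|z|=l$. Then $f(x)+\theta(|x|-l)\le f(z)\le Tf(y)$. Thus $Tf$ is isotonic on the whole discrete cube.

Let $f$ be isotonic and $\Sigma=|X|-d/2$. The error vanishes on $B$. Outside $B$ we have $|\Sigma|\ge k$, and the error is at most $\min\{1,2\theta|\Sigma|\}$. Now $P(|\Sigma|\ge k)\le2e^{-2k^2/d}$ and $E\Sigma^4\le3d^2/16$. By the Cauchy–Schwarz inequality, the distortion is at most $10\min\{1,s^2\}e^{-k^2/d}\le50\,r(s)e^{-k^2/d}$.

(b) The function

$$
Tf(x)=\max_{z\le x}\Big\{f(z)+\frac{2\eta}{k}\Big(|z|-\frac d2\Big)\Big\}
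$$

is isotonic. Since $f(z)\le f(x)+2\eta$ for $z\le x$, points with $|x|-|z|\ge k$ can be omitted from the maximum. Hence $(d+1)^{k-1}$ evaluations suffice. For isotonic $f$ the maximum is attained at $z=x$, and the distortion is $(2\eta/k)^2d/4=\eta^2d/k^2$. □

## References

P. Awasthi, M. Jha, M. Molinaro, S. Raskhodnikova (2014). Limitations of local filters of Lipschitz and monotone functions. ACM Trans. Comput. Theory 7, Article 2.

A. Belovs, E. Blais (2016). A polynomial lower bound for testing monotonicity. Proc. 48th ACM Symposium on Theory of Computing. arXiv:1511.05053.

A. Bhattacharyya, E. Grigorescu, M. Jha, K. Jung, S. Raskhodnikova, D. Woodruff (2012). Lower bounds for local monotonicity reconstruction from transitive-closure spanners. SIAM J. Discrete Math. 26, 618-646.

A. Blum, C. Burch, J. Langford (1998). On learning monotone Boolean functions. Proc. 39th IEEE Symposium on Foundations of Computer Science, 408-415.

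H.D. Brunk (1955). Maximum likelihood estimates of monotone parameters. Ann. Math. Statist. 26, 607-616.

N.H. Bshouty, C. Tamon (1996). On the Fourier spectrum of monotone functions. J. ACM 43, 747-770.

V. Chernozhukov, I. Fernández-Val, A. Galichon (2009). Improving point and interval estimators of monotone functions by rearrangement. Biometrika 96, 559-575. arXiv:0806.4730.

H. Dette, N. Neumeyer, K.F. Pilz (2006). A simple nonparametric estimator of a strictly monotone regression function. Bernoulli 12, 469-490. Preprint version: Ruhr-Universität Bochum, 2003.

H. Dette, R. Scheder (2006). Strictly monotone and smooth nonparametric regression for two or more variables. Canad. J. Statist. 34, 535-561.

E. Gergatsouli, B. Lucier, C. Tzamos (2020). Black-box methods for restoring monotonicity. Proc. 37th International Conference on Machine Learning. arXiv:2003.09554.

P. Hall, L.-S. Huang (2001). Nonparametric kernel regression subject to monotonicity constraints. Ann. Statist. 29, 624-647.

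R.J. Kunsch (2019). The difficulty of Monte Carlo approximation of multivariate monotone functions. J. Approx. Theory 241, 33-56. arXiv:1803.00099.

J. Lange, R. Rubinfeld, A. Vasilyan (2022). Properly learning monotone functions via local correction. Proc. 63rd IEEE Symposium on Foundations of Computer Science, 75-86.

G. Last, M. Penrose (2017). Lectures on the Poisson Process. Cambridge University Press.

E. Mammen (1991). Estimating a smooth monotone regression function. Ann. Statist. 19, 724-740.

M. Saks, C. Seshadhri (2010). Local monotonicity reconstruction. SIAM J. Comput. 39, 2897-2926.

C. Stein (1986). Approximate Computation of Expectations. Institute of Mathematical Statistics, Hayward.

M. Talagrand (1996). How much are increasing sets positively correlated? Combinatorica 16, 243-258.
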